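# Online Constrained Meta-Learning: The Minimax Rate in Task Dissimilarity, Task Number and Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Online constrained meta-learning solves a sequence of related learning tasks whose objectives and constraints are known only through samples. Xu and Zhu bounded the optimality gap and the constraint violation of the deployed models. Both bounds contain the single-task error of estimating the constraints, however numerous and similar the tasks are. This paper determines how much of that error can be removed. We give a first-order algorithm with dimension-free guarantees and, for every fixed number $m\ge2$ of constraints, a matching lower bound. The two agree up to constants, jointly in the task dissimilarity $S$, the number of tasks $T$, and the training and validation sample sizes. For example, with $n$ samples per distribution and a common optimum, the earlier bound stays at $\sqrt{\ln n/n}$. The minimax rate is $n^{-1/2}(\ln T)^{-3/2}$ for $n^2\le T\le e^n$, and $n^{-2}$ for larger $T$.

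## 1 Introduction

Meta-learning uses earlier tasks to reduce the data needed for a new one. For unconstrained convex tasks, the benefit is well understood: the spread of the task optima replaces the diameter of the parameter set in the excess risk [2, 3, 4].

Xu and Zhu [1] extended this theory to tasks with expectation constraints. They measure the task-averaged optimality gap (TAOG) and the task-averaged constraint violation (TACV). Suppose that each of $T$ tasks provides $n_0$ training samples for its objective, $n_+$ for each constraint, and $n_{val}$ validation samples after deployment. For task dissimilarity $S$, Theorem 1 of [1] gives

$$
\text{TAOG}=\mathcal O\Big(S\sqrt{\tfrac{\ln n_0}{n_0}}+\sqrt{\tfrac{\ln n_+}{n_+}}+\sqrt{\tfrac{\ln n_{val}}{n_{val}}}+\tfrac1{\sqrt T}\Big),\qquad
\text{TACV}=\mathcal O\Big(\sqrt{\tfrac{\ln n_+}{n_+}}\Big). \tag{1}
$$

The constants depend on the dimension, and the algorithm solves a non-convex bilevel problem in every round. The term involving $n_+$ depends on neither $S$ nor $T$. Thus (1) leaves open whether experience with earlier tasks helps with the constraints at all.

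**Main contribution.** Let $N=n_++n_{val}$, and define

$$
\rho=S+\frac1{\sqrt T},\quad
k=\min\Big\{N,\ln\Big(e+\frac TN\Big)\Big\},\quad
j=\min\Big\{k,\ln\Big(e+\frac1{S\sqrt{Nk}}\Big)\Big\}, \tag{2}
$$

with $j=k$ when $S=0$. Put

$$
\varepsilon=\frac1{j\sqrt{Nk}},\qquad V=\min\Big\{\rho,\frac1{\sqrt{n_+}}\Big\}+\varepsilon. \tag{3}
$$

(i) We prove that a first-order algorithm attains $\text{TAOG}=\mathcal O(\rho/\sqrt{n_0}+V)$ and $\text{TACV}=\mathcal O(V)$. Since $V\le2/\sqrt{n_+}$, this improves every term of (1), even with no validation data. Moreover, $V$ can then be as small as $n_+^{-2}$.

(ii) We prove a matching lower bound throughout the range of $(S,T,n_0,n_+,n_{val})$. It uses two affine constraints and holds under the stronger assumptions of [1].

(iii) We identify a logarithmic dependence on the dissimilarity, expressed by the factor $j$. It is captured by a one-sided polynomial penalty weight in the upper bound and by a weighted Markov-type inequality in the lower bound.

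Table 1: Comparison of guarantees

| | This paper | [1] |
|---|---|---|
| TACV improves with $S$ and $T$ | ✓ | × |
| Matching lower bound | ✓ | × |
| Dimension-free constants | ✓ | × |
| Non-smooth losses allowed | ✓ | × |
| Validation data optional | ✓ | × |
| First-order updates only | ✓ | × |

**Related works.** Without constraints, rates of the form $\rho/\sqrt{n_0}$ are known up to logarithms [4]; see also [2, 3]. We claim no novelty for the form of this term. Constrained variants include meta-safe reinforcement learning [5] and meta-learning with long-term fairness constraints [6], which use different task models or comparators. For a fixed problem with stochastic constraints, square-root rates follow from primal-dual methods [7, 8]. Our within-task routine is such a method, and one of our two meta-updates is Reptile [9].

The closest lower bound is due to Aggarwal [10]. For online convex optimization with one Gaussian-noise constraint observation per round, that paper uses moment matching to show that regret or hard violation is $\Omega(T(\ln\ln T/\ln T)^2)$. It has no dissimilarity or within-task sample size and does not give a matching upper bound. It also points out the link with estimating the edge of a support from noisy data [11].

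Unbiased estimation of a polynomial, localization by a pilot sample, and dual moment-matching priors are established ideas in functional estimation [12, 13, 14]. For learning a population of $T$ parameters from $N$ samples each, moment methods give the rates $1/N$ and $1/\sqrt{N\ln T}$ [15, 16]. We build on these ideas. Our additional factor $1/j$ arises because a penalty weight need only be accurate on the feasible side.

**Notations.** The Euclidean norm is $\|\cdot\|$, projection onto $\Theta$ is $\Pi$, and $u_+=\max\{u,0\}$. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$.

## 2 Problem Formulation

### 2.1 Constrained tasks and the sequential setting

Task $\mathcal T_t$ has distributions $\mathcal D_{0,t},\dots,\mathcal D_{m,t}$ and known limits $c_{1,t},\dots,c_{m,t}$, where $m\ge1$. For $\theta\in\Theta\subset\mathbb R^d$, let

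$$
f_t(\theta)=\mathbb E_{z\sim\mathcal D_{0,t}}\ell_0(\theta,z),\qquad
g_{i,t}(\theta)=\mathbb E_{z\sim\mathcal D_{i,t}}\ell_i(\theta,z)-c_{i,t}.
$$

Let $\theta_t^*$ minimize $f_t$ over $\mathcal K_t=\{\theta\in\Theta:g_{i,t}(\theta)\le0\text{ for all }i\}$.

The task sequence is fixed in advance. In round $t$, the agent receives $n_0\ge1$ samples from $\mathcal D_{0,t}$ and $n_+\ge3$ from each other distribution, and deploys $\theta_t\in\Theta$. It then receives $n_{val}\ge0$ more samples from each distribution. All samples are independent.

### 2.2 Metrics

As in [1], let $R_{0,t}(\theta)=(f_t(\theta)-f_t(\theta_t^*))_+$ and $R_{i,t}(\theta)=(g_{i,t}(\theta))_+$ for $i\ge1$. Set

$$
\bar R_i=\frac1T\sum_{t=1}^TR_{i,t}(\theta_t).
$$

The TAOG is $\bar R_0$, and the TACV of constraint $i$ is $\bar R_i$. We also write $v_t(\theta)=\max_{i\ge1}R_{i,t}(\theta)$.

### 2.3 Task dissimilarity

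The dissimilarity of [1] is

$$
\mathcal S^*(\mathcal T_{1:T})=\min_\phi\Big(\frac1{2T}\sum_t\|\theta_t^*-\phi\|^2\Big)^{1/2}.
$$

The minimizer $\phi^*$ is the mean of the optima. For a task distribution $p$, the quantity $\mathcal S^*(p)$ is defined with an expectation in place of the average.

## 3 Online Constrained Meta-Learning Algorithm

### 3.1 Setting

The algorithm takes $T$, an upper bound $S$ on the dissimilarity, and the inverse Slater margin $\Lambda$ of Assumption 2 below. It has two modes. If $\rho\ge n_+^{-1/2}$, it adapts the meta-parameter $\phi_t$ to each task. Otherwise it deploys $\phi_t$ itself and uses the data to improve it.

### 3.2 Task-specific adaptation

Let $J=\lfloor n_+/2\rfloor$ and $\sigma=\sqrt{\ln(m+1)/J}$. The routine $\mathcal Alg(h,\phi,\eta,b)$ minimizes an objective $h$ under the constraints of the current task. It starts at $x_1=\phi$ and takes $J$ steps.

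At steps $s=1,b+1,2b+1,\dots$, it computes a fresh stochastic subgradient $a_s$ of $h$ at $x_s$. At the other steps it keeps $a_s=a_{s-1}$. At every step it takes a fresh sample $z_{i,s}$ for each constraint, and sets $\hat g_{i,s}=\ell_i(x_s,z_{i,s})-c_{i,t}$ and $\hat g_{0,s}=0$. The update is

$$
x_{s+1}=\Pi\Big(x_s-\eta\Big[a_s+2\Lambda\sum_{i=1}^mp_{i,s}\nabla\ell_i(x_s,z_{i,s})\Big]\Big),\qquad
p_{i,s}\propto\exp\Big(\sqrt2\,\sigma\sum_{r<s}\hat g_{i,r}\Big),
$$

where $p_s$ is a probability vector on $\{0,\dots,m\}$. The routine returns $\bar x=\frac1J\sum_{s\le J}x_s$ and $x_{J+1}$.

### 3.3 Meta-parameter update

In the second mode, the gradient of a constraint should receive a substantial weight when the constraint is violated and almost none otherwise. Thresholding a sample mean fails within distance $N^{-1/2}$ of zero. We use a polynomial weight instead and allow it to be large on the infeasible side.

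Let $\kappa$ be the largest odd integer not exceeding $\max\{1,k/14\}$, and set

$$
q=\lceil\kappa/j\rceil,\qquad n_b=\lfloor N/(3\kappa)\rfloor,\qquad\tau=8/\sqrt{n_b}.
$$

With $\mathsf C_r$ the Chebyshev polynomial of degree $r$, define

$$
Q(y)=\frac{1-\mathsf C_\kappa(y)}{\kappa^2(1-y)},\qquad
P(x)=\sum_{s=0}^{q-1}Q\Big(1-\tfrac12\big(x-\tfrac sq\big)\big(x-\tfrac{s+1}q\big)\Big)=\sum_{r=0}^{2\kappa-2}\alpha_rx^r.
$$

Given $N-1$ real samples, form one pilot block of size $\kappa n_b$ and $2\kappa-2$ blocks of size $n_b$, all disjoint. Let $Y$ and $X_1,\dots,X_{2\kappa-2}$ be the respective block means divided by $\tau$. The weight is

$$
\hat w=\mathbf 1\{Y>\tfrac12\}+\mathbf 1\{|Y|\le\tfrac12\}\sum_r\alpha_rX_1\cdots X_r. \tag{4}
$$

For constraint $i$, compute $\hat w_i$ from the values $\ell_i(\phi_t,z)-c_{i,t}$ on $N-1$ samples, and call the remaining sample $z_i$. With one objective sample $z_0$ and $H=5\Lambda m\,30^\kappa$, update

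$$
G_t=\nabla\ell_0(\phi_t,z_0)+4\Lambda\sum_{i=1}^m\hat w_i\nabla\ell_i(\phi_t,z_i),\qquad
\phi_{t+1}=\Pi\Big(\phi_t-\frac{G_t}{H\sqrt T}\Big). \tag{5}
$$

### 3.4 Algorithm statement

**Algorithm 1.** Choose any $\phi_1\in\Theta$ and let $b=\lceil J/n_0\rceil$. In each round $t$, proceed as follows.

*Adaptive mode* ($\rho\ge n_+^{-1/2}$):

1. Run $\mathcal Alg\big(f_t,\phi_t,\rho/(\Lambda\sqrt{Jb}),b\big)$, obtaining $\bar x_t$ and $x_{t,J+1}$. This uses at most $n_0$ objective samples.
2. Run $\mathcal Alg\big(\|\cdot-\bar x_t\|,\bar x_t,1/(\Lambda\sqrt J),1\big)$ on unused constraint training samples. Deploy its average iterate as $\theta_t$.
3. Set $\phi_{t+1}=(\phi_t+x_{t,J+1})/2$.

*Shared mode* ($\rho<n_+^{-1/2}$): deploy $\theta_t=\phi_t$, collect the validation data, and apply (5).

## 4 Theoretical Results

We first state guarantees for the two building blocks, then the main theorem, and finally the lower bound.

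**Assumption 1** (Function properties). *The set $\Theta$ is compact and convex with diameter at most $1$. Every $\ell_i(\cdot,z)$, $0\le i\le m$, is convex and $1$-Lipschitz on $\Theta$. For $i\ge1$, $|\ell_i(\theta,z)-c_{i,t}|\le1$.*

**Assumption 2** (Constraint qualification). *There is $\Lambda\ge1$ such that each task has a point $\bar\theta_t\in\Theta$ with $g_{i,t}(\bar\theta_t)\le-1/\Lambda$ for all $i$.*

**Remark 1.** The unit constants are obtained by rescaling the parameter and the losses. Subgradients $\nabla\ell_i$ are chosen with norm at most $1$. We do not need the smoothness, linear independence (LICQ) or empirical Slater conditions of [1].

### 4.1 Guarantees on a single task

**Proposition 1.** *Under Assumptions 1 and 2, let $h$ be convex and $1$-Lipschitz, with unbiased stochastic subgradients of norm at most $1$. For fixed $\phi\in\Theta$ and $\theta^\circ\in\mathcal K_t$, the routine $\mathcal Alg(h,\phi,\eta,b)$ satisfies*

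$$
\mathbb E[h(\bar x)-h(\theta^\circ)+2\Lambda v_t(\bar x)]\le
\frac{\|\phi-\theta^\circ\|^2-\mathbb E\|x_{J+1}-\theta^\circ\|^2}{2\eta J}+6\eta\Lambda^2b+6\Lambda\sigma.
$$

**Proposition 2.** *Let the samples in (4) be i.i.d. in $[-1,1]$ with mean $u$, and let $w=\mathbb E\hat w$. For an absolute constant $C$,*

$$
0\le w\le12e^{j/2},\qquad uw\ge\tfrac12u_+-C\varepsilon,\qquad\mathbb E\hat w^2\le30^{2\kappa}.
$$

The proofs are in Appendices A and B. Proposition 2 explains the form of (2). The variance of the weight is paid for by the number of tasks, which limits $k$. The size of its mean is multiplied by the dissimilarity, which limits $j$.

### 4.2 Generalization of the algorithm

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $\mathcal S^*(\mathcal T_{1:T})\le S\le1$. In every dimension, Algorithm 1 satisfies*

$$
\mathbb E\bar R_0\lesssim\Lambda\Big(\frac\rho{\sqrt{n_0}}+mV\Big),\qquad
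\mathbb E\bar R_i\lesssim mV\quad(i=1,\dots,m).
$$

**Corollary 1.** *The same bounds hold for i.i.d. tasks from a distribution $p$ with $\mathcal S^*(p)\le S\le1$.*

The proofs are in Appendix C.

### 4.3 Optimality

**Theorem 2.** *Fix $m\ge2$, $\Lambda\ge8$, $S\in[0,1]$, and any $T,n_0,n_+,n_{val}$. Call an instance admissible if it satisfies Assumptions 1 and 2 and has dissimilarity at most $S$. For every algorithm, there is an admissible instance with*

$$
\mathbb E\bar R_0\gtrsim\rho/\sqrt{n_0},
$$

*and an admissible instance with*

$$
\mathbb E[\bar R_0+\bar R_1+\bar R_2]\gtrsim V.
$$

*These instances have dimension at most $\max\{T,N\}+1$, affine losses and unique optima. They satisfy the LICQ, and Slater's condition holds for every sample.*

The proof is in Appendix D. For fixed $m\ge2$ and $\Lambda\ge8$, the two theorems show that the minimax value of $\max_{0\le i\le m}\mathbb E\bar R_i$ over all dimensions has order

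$$
\boxed{\ \frac{S+T^{-1/2}}{\sqrt{n_0}}+\min\Big\{S+T^{-1/2},\frac1{\sqrt{n_+}}\Big\}+\frac1{j\sqrt{Nk}}\ }. \tag{6}
$$

## 5 Applications

### 5.1 Plentiful validation data

Paper [1] emphasizes the case of large validation sets. If $N\ge\rho^{-2}$, then $V\asymp\min\{\rho,n_+^{-1/2}\}$. Hence both metrics tend to zero as $S\to0$ and $T,n_{val}\to\infty$, with the training sets held fixed. The bounds in (1) stay bounded away from zero in this limit.

### 5.2 No validation data

Let $n_0=n_+=n$ and $n_{val}=0$. Table 2 evaluates (6). In every row, the bounds in (1) are at least of order $\sqrt{\ln n/n}$, even if their validation term is dropped.

Table 2: Minimax rates without validation data

| Regime | Rate |
|---|---|
| $T\le n$ or $S\ge n^{-1/2}$ | $n^{-1/2}$ |
| $S=0$, $n^2\le T\le e^n$ | $n^{-1/2}(\ln T)^{-3/2}$ |
| $n^{-1}\le S\le n^{-1/2}$, $T\ge e^n$ | $S$ |
| $e^{-n}\le S\le n^{-2}$, $T\ge e^n$ | $1/(n\ln(1/S))$ |
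| $S\le e^{-n}$, $T\ge e^n$ | $n^{-2}$ |

## 6 Conclusion

We determined the dimension-free minimax rate of online constrained meta-learning for any fixed number $m\ge2$ of constraints. Earlier tasks do reduce the cost of unknown constraints, and (6) gives the extent of the reduction. We have not optimized the dependence on $m$ or $\Lambda$, and we do not claim optimality for $m=1$ or in a fixed dimension. Like that of [1], the algorithm is tuned using $S$ and $T$. It also needs a lower bound on the Slater margin.

## Appendix A Proof of Proposition 1

Let $d_s$ be the bracketed update direction, so that $\|d_s\|\le3\Lambda$. Since projection is nonexpansive,

$$
\frac1J\sum_s\langle d_s,x_s-\theta^\circ\rangle\le
\frac{\|\phi-\theta^\circ\|^2-\|x_{J+1}-\theta^\circ\|^2}{2\eta J}+\frac92\eta\Lambda^2. \tag{7}
$$

*Objective.* Let $s'\le s$ be the step at which $a_s$ was computed. Then $\|x_s-x_{s'}\|\le3\eta\Lambda(b-1)$. Apply the subgradient inequality at $x_{s'}$ and use this distance bound twice to get

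$$
\mathbb E\langle a_s,x_s-\theta^\circ\rangle\ge\mathbb Eh(x_s)-h(\theta^\circ)-6\eta\Lambda(b-1). \tag{8}
$$

*Constraints.* The pair $(x_s,p_s)$ is independent of the samples $z_{i,s}$. Convexity and $g_{i,t}(\theta^\circ)\le0$ give

$$
\mathbb E\sum_{i\ge1}p_{i,s}\langle\nabla\ell_i(x_s,z_{i,s}),x_s-\theta^\circ\rangle\ge\mathbb E\sum_{i\ge0}p_{i,s}\hat g_{i,s}. \tag{9}
$$

For gains in $[-1,1]$, exponential weights with rate $\mu$ has regret at most $\ln(m+1)/\mu+\mu J/2$ [17, Theorem 2.2]. With $\mu=\sqrt2\sigma$, this equals $\sqrt2J\sigma$.

Put $g_{0,t}=0$. By Hoeffding's lemma, each martingale $\sum_s(g_{i,t}(x_s)-\hat g_{i,s})$ is sub-Gaussian with variance proxy $J$. The expected maximum of these $m+1$ martingales is therefore at most $\sqrt2J\sigma$. Using convexity of $g_{i,t}$, we obtain

$$
\frac1J\mathbb E\sum_s\sum_{i\ge0}p_{i,s}\hat g_{i,s}\ge\mathbb Ev_t(\bar x)-2\sqrt2\sigma. \tag{10}
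$$

Substitute (8)–(10) into the expectation of (7) and use convexity of $h$. The claim follows because $\frac92\Lambda^2+6\Lambda(b-1)\le6\Lambda^2b$ and $4\sqrt2\le6$. ∎

## Appendix B Proof of Proposition 2

We use $1\le j\le k\le N$, $1\le q\le\kappa$, $\kappa\ge k/42$, and $3\kappa\le N$.

**Lemma 1.** *The polynomial $P$ has the following properties:*

1. *$P\ge0$ on $\mathbb R$, and $P\ge1$ on $[0,1]$.*
2. *$|x|P(x)\le4q/\kappa^2$ on $[-1,0]$.*
3. *$P\le e^{j/2}+10$ on $[-1,1]$.*
4. *$\sum_r|\alpha_r|\le14^\kappa$.*

*Proof.* Fejér's identity reads

$$
Q=\frac1\kappa\sum_{|r|<\kappa}\Big(1-\frac{|r|}\kappa\Big)\mathsf C_{|r|}.
$$

Thus $Q$ is a convex combination of $\mathsf C_0,\dots,\mathsf C_{\kappa-1}$. Together with the definition of $Q$, this gives

$$
1\le Q(\cosh\xi)\le e^{\kappa\xi}\quad(\xi\ge0),\qquad
0\le Q(y)\le\min\Big\{1,\frac2{\kappa^2(1-y)}\Big\}\quad(-1\le y<1).
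$$

Since $\kappa$ is odd, also $Q\ge0$ on $(-\infty,-1)$.

Let $y_s(x)$ be the argument of $Q$ in term $s$ of $P$. On $[-1,1]$ we have $-1\le y_s\le1+1/(8q^2)\le\cosh(1/(2q))$. Moreover, $y_s\ge1$ exactly on the cell $[s/q,(s+1)/q]$. This proves part 1.

For $-1\le x<0$, a telescoping sum proves part 2:

$$
P(x)\le\frac4{\kappa^2}\sum_{s\ge0}\frac1{(|x|+s/q)(|x|+(s+1)/q)}=\frac{4q}{\kappa^2|x|}.
$$

For part 3, let $s_0=\lfloor qx\rfloor$. Term $s_0$, if present, is at most $e^{\kappa/(2q)}\le e^{j/2}$. Terms $s_0\pm1$ are at most $1$ each. A term with $|s-s_0|=r+1\ge2$ is at most $4q^2/(\kappa^2r(r+1))$, so these terms sum to at most $8$.

For part 4, the coefficient $\ell_1$-norm is submultiplicative, and that of $y_s$ is at most $3$. The recursion $\mathsf C_{r+1}(y)=2y\mathsf C_r(y)-\mathsf C_{r-1}(y)$ bounds the norm of $\mathsf C_r(y_s)$ by $7^r$. Hence the norm of $P$ is at most $q7^\kappa\le14^\kappa$. ∎

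*Proof of Proposition 2.* Put $x=u/\tau$ and $\pi_0=\Pr(|Y|\le\frac12)$. Independence of the blocks gives

$$
w=\Pr(Y>\tfrac12)+\pi_0P(x)\ge0.
$$

By Hoeffding's inequality, each tail of $Y-x$ beyond $s>0$ has probability at most $e^{-32\kappa s^2}$. For $|x|\ge1$, it follows that $\pi_0\le e^{-8\kappa x^2}$. Part 4 of Lemma 1 then gives

$$
\pi_0|x|P(x)\le e^{-8\kappa x^2}14^\kappa e^{\kappa x^2}\le e^{-4\kappa}\qquad(|x|\ge1). \tag{11}
$$

Part 3 and (11) give $w\le12e^{j/2}$.

If $0\le x\le1$, then $w\ge\Pr(Y\ge-\frac12)\ge\frac12$ by part 1. If $x>1$, then $w\ge\Pr(Y>\frac12)\ge\frac12$. If $x<0$, then

$$
|x|\Pr(Y>\tfrac12)\le|x|e^{-32\kappa(|x|+1/2)^2}\le e^{-8\kappa}\le\kappa^{-2}.
$$

Combining this with part 2 and (11), for $u<0$ we get

$$
|u|w\le\frac{5\tau q}{\kappa^2}\lesssim\frac1{\sqrt{N\kappa}}\Big(\frac1j+\frac1\kappa\Big)\lesssim\varepsilon.
$$

This proves the second claim.

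Finally, $\mathbb EX_r^2\le1+x^2$. Minkowski's inequality and part 4 give

$$
\mathbb E\hat w^2\le1+14^{2\kappa}\pi_0(1+x^2)^{2\kappa}.
$$

The factor $\pi_0(1+x^2)^{2\kappa}$ is at most $2^{2\kappa}$ for $|x|\le1$, and at most $1$ otherwise. Hence $\mathbb E\hat w^2\le1+28^{2\kappa}\le30^{2\kappa}$. ∎

## Appendix C Proofs of Theorem 1 and Corollary 1

We begin with the standard exact-penalty bound. For $\theta\in\Theta$ and $v=v_t(\theta)$, the point $(\theta+\Lambda v\bar\theta_t)/(1+\Lambda v)$ is feasible by convexity. Hence $\operatorname{dist}(\theta,\mathcal K_t)\le\Lambda v_t(\theta)$. For every $1$-Lipschitz $h$, it follows that

$$
h(\theta)-\min_{\mathcal K_t}h+2\Lambda v_t(\theta)\ge\max\Big\{h(\theta)-\min_{\mathcal K_t}h,\ \Lambda v_t(\theta)\Big\}. \tag{12}
$$

In particular, $F_t=f_t-f_t(\theta_t^*)+2\Lambda v_t$ satisfies $R_{0,t}\le F_t$ and $v_t\le F_t/\Lambda$.

### C.1 Adaptive mode

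Expanding the squares with $e_t=x_{t,J+1}-\phi_t$ gives

$$
\begin{aligned}
\|\phi_t-\theta_t^*\|^2-\|x_{t,J+1}-\theta_t^*\|^2
={}&2\|\phi_t-\phi^*\|^2-2\|\phi_{t+1}-\phi^*\|^2\\
&+2\langle e_t,\theta_t^*-\phi^*\rangle-\tfrac12\|e_t\|^2.
\end{aligned}
$$

The second line is at most $2\|\theta_t^*-\phi^*\|^2$. The sum of the left side over $t$ is therefore at most $2+4TS^2\le4T\rho^2$.

Apply Proposition 1 conditionally on the past, with $\theta^\circ=\theta_t^*$. Since $b/J\le1/n_0+1/J$ and $\rho\le2$,

$$
\frac1T\sum_t\mathbb EF_t(\bar x_t)\le8\Lambda\rho\sqrt{b/J}+6\Lambda\sigma\lesssim\Lambda\Big(\frac\rho{\sqrt{n_0}}+\sigma\Big). \tag{13}
$$

For the second run, condition on $\bar x_t$ and take $\theta^\circ$ to be its projection onto $\mathcal K_t$. The right side of Proposition 1 is then $\lesssim\Lambda\sigma$. By (12),

$$
\mathbb Ev_t(\theta_t)\lesssim\sigma,\qquad
\mathbb E\|\theta_t-\bar x_t\|\le\Lambda\,\mathbb Ev_t(\bar x_t)+C\Lambda\sigma.
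$$

Since $f_t$ is $1$-Lipschitz, $\mathbb ER_{0,t}(\theta_t)\le2\mathbb EF_t(\bar x_t)+C\Lambda\sigma$. In this mode $V\ge n_+^{-1/2}$, so $\sigma\lesssim mV$. Together with (13), this proves both bounds.

### C.2 Shared mode

By Proposition 2, $(\mathbb E\|G_t\|^2)^{1/2}\le1+4\Lambda m30^\kappa\le H$. Nonexpansiveness of the projection in (5) gives

$$
\frac1T\sum_t\mathbb E\langle G_t,\phi_t-\phi^*\rangle\le\frac H{\sqrt T}. \tag{14}
$$

Let $\bar G_t$ and $w_i$ be the conditional means of $G_t$ and $\hat w_i$ given the earlier rounds. The weight $\hat w_i$ is conditionally independent of $z_i$, so $\|\bar G_t\|\lesssim\Lambda me^{j/2}$. Using $w_i\ge0$, convexity, $g_{i,t}(\theta_t^*)\le0$, and Proposition 2,

$$
\langle\bar G_t,\phi_t-\theta_t^*\rangle
\ge f_t(\phi_t)-f_t(\theta_t^*)+4\Lambda\sum_iw_ig_{i,t}(\phi_t)
\ge F_t(\phi_t)-4C\Lambda m\varepsilon.
$$

Also $\frac1T\sum_t\|\theta_t^*-\phi^*\|\le\sqrt2S$. Therefore (14) implies

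$$
\frac1T\sum_t\mathbb EF_t(\phi_t)\lesssim\Lambda m\Big(\frac{30^\kappa}{\sqrt T}+e^{j/2}S+\varepsilon\Big). \tag{15}
$$

We have $30^\kappa\le30e^{k/4}$ and $e^k\le e+T/N$. Hence

$$
\frac{30^\kappa}{\sqrt T}\lesssim e^{-k/4}\sqrt{\frac eT+\frac1N}
\lesssim\frac1{\sqrt T}+\frac1{k^{3/2}\sqrt N}\le\frac1{\sqrt T}+\varepsilon.
$$

Similarly, the definition of $j$ gives

$$
e^{j/2}S\le e^{-j/2}\Big(eS+\frac1{\sqrt{Nk}}\Big)\lesssim S+\varepsilon.
$$

Thus (15) is $\lesssim\Lambda m(\rho+\varepsilon)=\Lambda mV$. Since $R_{0,t}\le F_t$ and $v_t\le F_t/\Lambda$, Theorem 1 follows. ∎

For Corollary 1, take $\phi^*=\mathbb E\theta_t^*$ and apply the same arguments conditionally on the tasks. The optima enter only through the averages of $\|\theta_t^*-\phi^*\|^2$ and $\|\theta_t^*-\phi^*\|$. Their expectations are at most $2S^2$ and $\sqrt2S$. ∎

## Appendix D Proof of Theorem 2

### D.1 A family of tasks

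For an integer $K\ge1$ and $0<\Delta\le1/(8\sqrt K)$, let $\Theta=[-\Delta,\Delta]^K\times[0,\frac12]$, with points $(x,y)$. A task has a known coordinate $a\in\{1,\dots,K\}$, a sign vector $\omega\in\{\pm1\}^K$, and numbers $\lambda,u_1,u_2\in[-\frac18,\frac18]$ with $\lambda\omega_a\ge0$. Its functions are

$$
f=\frac{y-\lambda x_a}2-\frac{\zeta\langle\omega,x\rangle}{4\sqrt K},\qquad
g_1=\frac{u_1-x_a-y}2,\qquad g_2=\frac{u_2+x_a-y}2,
$$

where $\zeta=1/(100T(n_0+n_{val}))$. Any further constraints are identically $-1$.

A sample replaces $\lambda$, $u_1$ or $u_2$ by a $\{\pm\frac18\}$-valued variable with that mean. An objective sample also replaces $\zeta\omega$ by $B\omega$, where $B$ is an independent Bernoulli($\zeta$) variable. Assumption 1 holds. Every sample constraint is at most $-\frac18$ at $(0,\frac12)$, and $\nabla g_1,\nabla g_2$ are linearly independent.

The term containing $\zeta$ only breaks ties. With probability at least $0.99$, all variables $B$ vanish. We therefore compute testing errors for data in which they are set to zero, and subtract $0.01$.

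Write $(u^+,u^-)=(u_1,u_2)$ if $\omega_a=1$, and $(u^+,u^-)=(u_2,u_1)$ otherwise. With $\xi=\Delta-\omega_ax_a$, the constraints become

$$
y\ge u^+-\Delta+\xi,\qquad y\ge u^-+\Delta-\xi.
$$

If $u^+\le\Delta$ and $u^-\le-\Delta$, the unique optimum is $(\Delta\omega,0)$, and $R_{0,t}\ge(y+|\lambda|\xi)/2$.

Say that the agent *errs* if $\omega_ax_a\le0$, that is, $\xi\ge\Delta$. If it errs and $(u^+,u^-)=(\Delta,-\Delta)$, then

$$
R_{0,t}+R_{1,t}+R_{2,t}\ge\frac y2+\frac{(\Delta-y)_+}2\ge\frac\Delta2. \tag{16}
$$

We also need the optimum for $\lambda=0$ and arbitrary levels. Put $e^+=(u^+-\Delta)_+$ and $e^-=(u^-+\Delta)_+$. The coordinates other than $x_a$ and $y$ equal those of $\Delta\omega$. After eliminating $y$, the objective is convex and piecewise linear in $\xi$ with no zero slope, so the optimum is unique.

The point $\xi=0$, $y=\max\{e^+,e^-\}$ is feasible, so the optimal $y$ is at most $\max\{e^+,e^-\}$. If $\xi>e^-$, lowering $\xi$ to $e^-$ preserves feasibility and lowers $f$. Therefore

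$$
\tfrac12\|\theta^*-(\Delta\omega,0)\|^2\le(e^+)^2+(e^-)^2. \tag{17}
$$

### D.2 The terms involving $\rho$

If $S\ge T^{-1/2}$, take $K=1$ and draw an independent uniform sign for each task. Otherwise take $K=T$, draw one uniform $\omega$ for all tasks, and let task $t$ use $a=t$.

In either design, any $\Delta\le\rho/16$ is allowed. If $u^+\le\Delta$ and $u^-\le-\Delta$ in all tasks, the dissimilarity is at most $S$. The sign relevant to round $t$ is independent of earlier data.

For $0<\beta\le\frac14$, the KL divergence between $\{\pm1\}$-variables with means $\beta$ and $-\beta$ is at most $\frac83\beta^2$. By Pinsker's inequality, $2n$ such variables with $\beta\le1/(4\sqrt n)$ give total variation at most $\frac12$. In both cases below, the agent therefore errs in each round with probability at least $\frac14-0.01$.

- Take $\Delta=\rho/16$, $u_1=u_2=-\frac18$ and $\lambda=\omega_a/(32\sqrt{n_0})$. Each error gives a gap of at least $|\lambda|\Delta/2$, so $\mathbb E\bar R_0\gtrsim\rho/\sqrt{n_0}$.
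- Take $\Delta=\min\{\rho/16,1/(32\sqrt{n_+})\}$, $\lambda=0$ and $(u^+,u^-)=(\Delta,-\Delta)$. By (16), $\mathbb E[\bar R_0+\bar R_1+\bar R_2]\gtrsim\min\{\rho,n_+^{-1/2}\}$.

In each case, some fixed choice of signs attains at least the average. It remains to prove a lower bound of order $\varepsilon$.

### D.3 A weighted Markov-type inequality

Set $D=\lceil k\rceil$, so that $j\le D\le\min\{2k,N\}$. Let $x_0=e^{-9}/(40Dj)$.

**Lemma 2.** *Let $p$ be a real polynomial of degree at most $D$. Suppose that $|p|\le1$ on $[-1,0]$ and $|p(x)|\le e^{4j}(1+D^2x^2)$ on $[0,1]$. Then $|p(x_0)-p(0)|\le\frac1{10}$.*

*Proof.* Let $\Phi(z)=p(\sin z)$. The function $\Phi(z)e^{iDz}$ is a polynomial in $e^{iz}$, so it is bounded in the upper half-plane. Hence $\Phi(z)e^{iDz}/(Dz+i)^2$ is analytic there and vanishes at infinity. On the real line its modulus is at most $e^{4j}$. The maximum principle and conjugation give

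$$
|\Phi(z)|\le e^{4j}(1+D|z|)^2e^{D|z|}\le e^{4j+3D|z|}\qquad(z\in\mathbb C).
$$

Let $\Psi(z)=\Phi(-jz^2/D)$. Then $|\Psi|\le e^{7j}$ on the unit disc and $|\Psi|\le1$ on $[-1,1]$.

In the upper half-disc, the bounded harmonic function $\frac2\pi\arg\frac{1+z}{1-z}$ has boundary values $1$ on the arc and $0$ on the diameter. It is at most $\frac4\pi\arctan|z|$. The maximum principle for the subharmonic function $\ln|\Psi|$, and conjugation, give $\ln|\Psi(z)|\le28j|z|/\pi$ on the disc.

Thus $|\Psi|\le e^9$ for $|z|\le1/j$, which means $|\Phi|\le e^9$ for $|z|\le1/(Dj)$. On the latter disc, Schwarz's lemma gives $|\Phi(z)-\Phi(0)|\le2e^9Dj|z|$. Take $z=\arcsin x_0\le2x_0$. ∎

**Lemma 3.** *There are probability measures $\nu^+,\nu^-$ on $[-1,1]$ with equal moments up to degree $D$ such that $\nu^+(\{x_0\})\ge0.95$, $\nu^-(\{0\})\ge0.95$, and*

$$
\int(x-x_0)_+^2\,d\nu^++\int x_+^2\,d\nu^-\le\frac{e^{-4j}}{D^2}\,\mathbf 1\{j<k\}.
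$$

*Proof.* Let $I=[-1,1]$ if $j<k$, and $I=[-1,0]$ if $j=k$. Put $W(x)=1+e^{4j}D^2x_+^2$.

Every polynomial of degree at most $D$ with $|p|\le W$ on $I$ satisfies the hypotheses of Lemma 2. When $j=k$, this follows from Chebyshev's extremal inequality, which gives $|p|\le\mathsf C_D(3)\le6^D\le e^{4k}$ on $[0,1]$.

Hence the functional $p\mapsto p(x_0)-p(0)$ has norm at most $\frac1{10}$ with respect to $\max_I|p|/W$. By the Hahn–Banach and Riesz theorems, it is represented on these polynomials by a signed measure $\gamma=\gamma_+-\gamma_-$ on $I$ with $\int W\,d|\gamma|\le\frac1{10}$. Taking $p=1$ shows that $\gamma_+$ and $\gamma_-$ have a common mass $\alpha\le\frac1{20}$. The measures

$$
\nu^+=\frac{\delta_{x_0}+\gamma_-}{1+\alpha},\qquad\nu^-=\frac{\delta_0+\gamma_+}{1+\alpha}
$$

have equal moments up to degree $D$ and the required atoms. The left side of the claimed inequality is at most $\int x_+^2\,d|\gamma|$. This is at most $e^{-4j}/D^2$, and it vanishes when $I=[-1,0]$. ∎

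### D.4 The term $\varepsilon$

Set

$$
K=N,\qquad\lambda=0,\qquad A=\frac{e^{-6}}{16}\sqrt{\frac DN},\qquad\Delta=\frac{Ax_0}2.
$$

Then $\Delta\asymp\varepsilon$ and $\Delta\le1/(8\sqrt N)$. Draw one uniform $\omega\in\{\pm1\}^N$, and let the tasks cycle through the coordinates. Independently for each task and each of its two constraints, set $u^\pm=AU^\pm-\Delta$ with $U^\pm\sim\nu^\pm$. Then $|u^\pm|\le2A\le\frac18$, and $(u^+,u^-)=(\Delta,-\Delta)$ with probability at least $0.9$.

*Admissibility.* If $j=k$, Lemma 3 and (17) show that all optima coincide almost surely. If $j<k$, then $S>0$ and $e^{-2j}\le S^2Nk$, so

$$
\mathbb E\,\mathcal S^*(\mathcal T_{1:T})^2\le\frac{A^2e^{-4j}}{D^2}\le\frac{S^2}{100}.
$$

By Markov's inequality, the sequence is admissible with probability at least $0.99$.

*Indistinguishability.* Multiply the $N$ samples of one constraint by $8$. Given its level $u$, their density relative to the uniform law on $\{\pm1\}^N$ is

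$$
\prod_{l=1}^N(1+8uz_l)=\sum_{E\subseteq\{1,\dots,N\}}(8u)^{|E|}\prod_{l\in E}z_l.
$$

Let $M^\pm$ be the mixtures of these laws over $u^\pm$. The Cauchy–Schwarz inequality, Parseval's identity and moment matching give

$$
\operatorname{TV}(M^+,M^-)^2\le\sum_{r=D+1}^N\binom Nr(16A)^{2r}\le\sum_{r>D}e^{-11r}\le e^{-10(D+1)},
$$

where we used $\binom Nr\le(eN/r)^r$.

If $D=N$, the two mixtures are equal. Otherwise $k=\ln(e+T/N)$, and each coordinate is used by at most $\lceil T/N\rceil\le e^D$ tasks. Flipping $\omega_a$ exchanges $M^+$ and $M^-$ in those tasks and leaves the law of all other data unchanged. In either case, the data of all $T$ rounds under $\omega_a=1$ and under $\omega_a=-1$ have total variation at most

$$
2e^De^{-5(D+1)}\le0.01.
$$

The agent therefore errs in each round with probability at least $0.495-0.01$.

*Conclusion.* By a union bound, in each round the following three events hold together with probability at least $0.485-0.1-0.01>\frac13$: the agent errs, the levels are $(\Delta,-\Delta)$, and the whole sequence is admissible. By (16),

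$$
\mathbb E\big[\mathbf 1\{\text{admissible}\}(\bar R_0+\bar R_1+\bar R_2)\big]\ge\Delta/6.
$$

Some fixed admissible sequence therefore has $\mathbb E[\bar R_0+\bar R_1+\bar R_2]\ge\Delta/6\gtrsim\varepsilon$. The harder of this instance and the second instance of Section D.2 gives the lower bound of order $V$. ∎
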